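# Local time multipliers and smooth fit for a class of stochastic optimal control problems with pathwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted control problem in $\mathbb R^n$ in which the drift and the whole diffusion matrix are controls, and the state must remain almost surely in a smooth uniformly convex body. The cost of the diffusion is quadratic and centered at a fixed invertible matrix. The remaining cost is smooth and autonomous, and satisfies convexity and growth conditions. We prove that the optimal trajectory has no boundary arcs: its contact times form a perfect set of Hausdorff dimension $1/2$. The multiplier of the maximum principle is unique and normal, and its measure is a weighted local time, hence singular. The value function is of class $C^{1,1/2}$ and no better. The main step is to show that a dual free boundary is smooth. This also yields, in every dimension, the $C^2$ smooth fit and a smooth free boundary for the singular control of Brownian motion with a smooth, uniformly convex running cost having bounded Hessian. Soner and Shreve had proved smooth fit for this problem in dimension two.

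**Key words:** Stochastic optimal control, state constraint, junction conditions, local time, free boundary, smooth fit.

**AMS subject classifications:** Primary 93E20; Secondary 49K45, 35R35, 60J55.

## 1. Introduction

Fix an integer $n\ge1$ and a number $\rho>0$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm of vectors or matrices, and $I$ for the identity matrix. Let $W$ be an $n$-dimensional standard Wiener process with its augmented natural filtration. The control system is

$$dx(t)=u(t)\,dt+\sigma(t)\,dW(t),\qquad x(0)=x_0,\tag{1.1}$$

the cost functional is

$$J(x_0;u,\sigma)=\mathbb E\int_0^\infty e^{-\rho t}\Big(L(x(t),u(t))+\tfrac12|\sigma(t)-I|^2\Big)dt,\tag{1.2}$$

and the state constraint is

$$g(x(t))\le0\quad\text{for all }t\ge0,\ \text{a.s.}\tag{1.3}$$

The controls range over the space $\mathcal U$ of progressively measurable pairs $(u,\sigma)$ with values in $\mathbb R^n\times\mathbb R^{n\times n}$ and $\mathbb E\int_0^\infty e^{-\rho t}(|u|^2+|\sigma|^2)dt<\infty$. A triple $(x,u,\sigma)$ satisfying (1.1) and (1.3) is called admissible. For $x_0\in K:=\{g\le0\}$, the problem is

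$$V(x_0):=\inf\{J(x_0;u,\sigma)\mid (x,u,\sigma)\text{ is admissible}\}.\tag{1.4}$$

**Definition 1.1.** *Let $(\bar x,\bar u,\bar\sigma)$ be admissible, with contact set $\mathcal Z:=\{t\ge0\mid g(\bar x(t))=0\}$. A multiplier is a quadruple $(\lambda_0,p,q,\mu)$ with the following properties. The number $\lambda_0$ is $0$ or $1$. The processes $p$ and $\mu$ are adapted and right-continuous, $\mu$ is nondecreasing, $\mu(0)=0$, and $d\mu$ is carried by $\mathcal Z$. Finally, $(\lambda_0,\mu)\ne(0,0)$ and*

$$\begin{cases}dp=\big(\rho p+\lambda_0L_x(\bar x,\bar u)\big)dt+\nabla g(\bar x)\,d\mu+q\,dW,\\ p=\lambda_0L_u(\bar x,\bar u),\qquad q=\lambda_0(\bar\sigma-I),\quad\text{a.e., a.s.}\end{cases}\tag{1.5}$$

The second line of (1.5) is the maximum condition for the Hamiltonian.

Frankowska, Zhang and Zhang [13] derived necessary conditions for controlled diffusions under the constraint $\mathbb E\,g(x(t))\le0$. Their multiplier is a process of bounded variation, whose counterpart here is $\int\nabla g(\bar x)d\mu$. They note that a constraint in the mean does not protect an investor from ruin, and they leave the pathwise constraint for later work.

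To use conditions such as (1.5), one has to know how the trajectory meets the boundary and what kind of measure $d\mu$ is. In deterministic control this is the subject of junction theory. For first order constraints and strongly convex costs, optimal trajectories may follow the boundary along arcs, and $\mu$ is Lipschitz under a constraint qualification (Hager [15]; see also [12]). Boundary arcs also occur under constraints in the mean [13, Example 3.1].

Work on (1.3) has mostly used dynamic programming. The value function is studied as a viscosity solution in [2, 3, 18, 19]. When the noise cannot be reduced, an unbounded drift keeps the state away from the boundary [5, 22, 24]. The work closest to ours concerns a one-dimensional wealth process. He and Pagès [16] and El Karoui and Jeanblanc-Picqué [8] showed that a borrowing constraint is dual to a singular control problem, and in their explicit solutions the multiplier is a reflection term. We know of no description of $\mathcal Z$ or $\mu$ for a curved constraint in several dimensions.

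This paper gives such a description. We assume that $g$ and $L$ are smooth with bounded Hessians, that $g$ is uniformly convex, and that $L$ is uniformly convex in $u$. We also impose a condition which holds whenever $L$ is convex or $\rho$ is large; see (A1)–(A3) below. Under these assumptions we prove the following, for every $n$ and every $x_0\in K$.

1. Almost surely, the contact set of the optimal trajectory is unbounded and perfect, and has Hausdorff dimension $1/2$.
2. The multiplier is unique and normal. The measure $d\mu$ is a positive multiple of the local time measure of $\sqrt{-g(\bar x)}$ at zero, so it has neither atoms nor an absolutely continuous part.
3. After a stopping time of contact, $-g(\bar x)$ rescales to the square of a one-dimensional Brownian motion.
4. The value function has a nonzero term of order $\operatorname{dist}(x,\partial K)^{3/2}$ at every boundary point.

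The obstacle in several dimensions is the dual problem, an elliptic equation with the gradient constraint $\nabla\Phi\in K$. It contains as a special case the singular control problem of Soner and Shreve [29], who proved $C^2$ regularity of $\Phi$ and regularity of the free boundary for $n=2$. For $n\ge3$, the results known to us give $C^{1,1}$ regularity [9, 17], describe the optimal policy through a weakened Skorokhod problem [6, 21], or require special structure such as radial symmetry or finitely many directions of control. We prove that the free boundary is smooth in every dimension.

The key estimate says that $\sqrt{-g(\nabla\Phi)}$ is a subsolution of the linearized equation, up to a bounded error. It holds because the drift of $-g(\bar x)$ is nearly a supersolution. We use this fourth order information through an auxiliary function of the kind introduced by Modica [25] and adapted to biharmonic equations in [10, 27]. The Legendre transformation is the one familiar from [8, 16] and from martingale transport [1].

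We do not treat finite horizons, random coefficients, control constraints, flat parts of $\partial K$ or nonquadratic diffusion costs.

Section 2 lists the assumptions and the results that we quote. Section 3 constructs the dual solution and proves the key estimate, and Section 4 deals with the free boundary. Statements 1–4 are proved in Section 5. Section 6 is devoted to singular control.

## 2. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. We make the following assumptions.

**(A1)** *$g\in C^\infty(\mathbb R^n)$, $cI\le\nabla^2g\le CI$ and $\min g<0$.*

**(A2)** *$L\in C^\infty(\mathbb R^n\times\mathbb R^n)$, $\nabla^2L$ is bounded and $L_{uu}\ge cI$.*

**(A3)** *There is a symmetric matrix $S$ such that $I-S$ is positive definite and*
$$L_S(x,u):=L(x,u)+\tfrac\rho2\langle Sx,x\rangle-\langle Sx,u\rangle$$
*is convex.*

Condition (A3) holds with $S=0$ if $L$ is convex. For any $L$ satisfying (A2), it holds with $S=I/2$ once $\rho$ is large enough.

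Let $\mathfrak q\ge0$ be the Hessian form of $L_S$ at some point. Since $\mathfrak q(0,\eta)\le2\mathfrak q(\xi,\eta)+2\mathfrak q(\xi,0)$, we have

$$|\eta|^2\le C\big(\mathfrak q(\xi,\eta)+|\xi|^2\big).\tag{2.1}$$

**Lemma 2.1.** *For $x_0\in\mathbb R^n$ and $(u,\sigma)\in\mathcal U$,*

$$J+\tfrac12\langle Sx_0,x_0\rangle=\mathbb E\int_0^\infty e^{-\rho t}\Big(L_S(x,u)+\tfrac12|\sigma-I|^2-\tfrac12\langle S\sigma,\sigma\rangle\Big)dt.\tag{2.2}$$

*The right side is a convex function of $(x_0,u,\sigma)$.*

*Proof.* The function $y(t)=e^{-\rho t}\mathbb E|x(t)|^2$ satisfies $y'\le-\frac\rho2y+Ce^{-\rho t}\mathbb E(|u|^2+|\sigma|^2)$. Hence $y$ is integrable and tends to zero. Itô's formula for $\frac12e^{-\rho t}\langle Sx,x\rangle$ now gives (2.2). Convexity follows from (A3), since $x$ is linear in $(x_0,u,\sigma)$. □

**Remark 2.1.** When $L$ is convex, one may replace $\frac12|\sigma-I|^2$ by $\frac12\langle\Gamma(\sigma-\sigma_0),\sigma-\sigma_0\rangle$, with $\Gamma$ symmetric positive definite and $\sigma_0$ invertible. The change of variable $x\mapsto\sigma_0^\top\Gamma x$ turns this term into $\frac12|\sigma-I|^2-\frac12\langle S\sigma,\sigma\rangle$ plus a constant, with $I-S$ positive definite. Reading (2.2) from right to left then gives a problem of the form (1.4) satisfying (A1)–(A3).

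Define the smooth functions

$$H(x,p):=\max_u\{\langle p,u\rangle-L(x,u)\},\qquad G(z,x):=H(x,x-z)+\rho\langle z,x\rangle-\tfrac\rho2|x|^2-\tfrac n2 .$$

If $p=x-z$ and $u=H_p(x,p)$, then

$$p=L_u(x,u),\qquad G_z=\rho x-u,\qquad G_x=u-\rho p-L_x(x,u),\qquad G_{zz}=L_{uu}^{-1}\ge cI.\tag{2.3}$$

We quote two known results. Part (i) of the first is Caffarelli's theorem [4]; see [11] for Hölder right sides. Part (ii) is due to Kinderlehrer and Nirenberg [20].

**Lemma 2.2.** *Let $Y\ge0$ be a $C^1$ solution of $\Delta Y=f\mathbf 1_{\{Y>0\}}$, in the sense of distributions, near a point $z_0\in\Sigma:=\partial\{Y>0\}$. Suppose that $f$ is positive and Hölder continuous.*

*(i) If $\{Y=0\}$ contains a truncated open cone with vertex $z_0$, then $\Sigma$ is a $C^{1,\alpha}$ hypersurface near $z_0$, for some $\alpha\in(0,1)$.*

*(ii) Suppose that $\Sigma$ is a $C^1$ hypersurface and $Y$ is $C^2$ in $\{Y>0\}$ up to $\Sigma$. If $f\in C^{k,\alpha}$ with $k\ge1$ and $\alpha\in(0,1)$, then $\Sigma$ is $C^{k+1,\alpha}$ near $z_0$.*

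**Lemma 2.3** ([7, 23])**.** *Let $D$ be a smooth bounded domain, and let $b$ and $\gamma$ be smooth vector fields on $\overline D$, with $\gamma$ pointing strictly inward on $\partial D$. For each $z_0\in\overline D$ there is a unique continuous adapted pair $(z,\mu)$ such that*
$$dz=b(z)dt+dW+\gamma(z)d\mu,\qquad z(0)=z_0,\quad\mu(0)=0,$$
*$z$ stays in $\overline D$, $\mu$ is nondecreasing, and $d\mu$ is carried by $\{t\mid z(t)\in\partial D\}$.*

Finally, let $D$ be a bounded Lipschitz domain and $d:=\operatorname{dist}(\cdot,\partial D)$. For $s\ge0$, let $\mathcal S^s$ be the class of scalar or vector functions $w\in C^\infty(D)$ such that
$$|\nabla^jw|\le C_j(1+d^{s-j})\quad\text{for all }j\ge0.$$

**Lemma 2.4.** *Let $k\ge0$ be an integer and $\alpha\in(0,1)$.*

*(i) If $w\in\mathcal S^s$ and $F$ is smooth on the whole space, then $F(w)\in\mathcal S^s$.*

*(ii) $\mathcal S^{k+\alpha}\subset C^{k,\alpha}(\overline D)$.*

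*(iii) If $w\in C^{k+2,\alpha}(\overline D)$ and $\Delta w\in\mathcal S^{k+\alpha}$, then $\nabla^2w\in\mathcal S^{k+\alpha}$.*

*Proof.* Part (i) follows from the chain rule and the inequality

$$(1+d^{s-i})(1+d^{s-j})\le C(1+d^{s-i-j}).\tag{2.4}$$

Part (ii) is the Hardy–Littlewood lemma: in a Lipschitz domain, a function with gradient $O(d^{\alpha-1})$ belongs to $C^{0,\alpha}(\overline D)$.

For (iii), fix $z\in D$, put $r=d(z)$, and consider $\tilde w=\nabla^{k+2}w-\nabla^{k+2}w(z)$ on the ball of center $z$ and radius $r/2$. There $|\tilde w|\le Cr^\alpha$ and $|\nabla^j\Delta\tilde w|\le C_jr^{\alpha-2-j}$. Interior estimates give $|\nabla^j\tilde w(z)|\le C_jr^{\alpha-j}$. □

## 3. The dual problem

To a convex function $\Phi$ of $z\in\mathbb R^n$ we attach the following quantities, wherever they are defined:

$$\begin{gathered}X=\nabla\Phi,\quad M=\nabla^2\Phi,\quad N=\nabla g(X),\quad A=\nabla^2g(X),\quad Y=-g(X),\quad R=\sqrt Y,\\ \mathsf u=\rho X-G_z(z,X),\qquad\beta=-\langle N,\mathsf u\rangle-\tfrac12\operatorname{tr}(AM^2).\end{gathered}$$

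In particular,

$$MN=-\nabla Y=-2R\nabla R.\tag{3.1}$$

Suppose that $B$ is smooth and that $\Phi$ is a smooth solution, on some open set, of

$$\rho\Phi-\tfrac12\Delta\Phi+B(\nabla\Phi)=G(z,\nabla\Phi).\tag{3.2}$$

Put $b=G_x(z,X)-\nabla B(X)$ and $\mathcal L_B=\frac12\Delta+\langle b,\nabla\rangle$. Differentiating (3.2) once and twice, we obtain

$$\mathcal L_BX=\mathsf u,\qquad \mathcal L_BY=\beta,\qquad 2R\,\mathcal L_BR=\beta-|\nabla R|^2,\tag{3.3}$$

$$\mathcal L_BM=\rho M-G_{zz}-G_{zx}M-MG_{xz}-MG_{xx}M+M\,\nabla^2B(X)\,M.\tag{3.4}$$

When $B=0$ we write $\mathcal L$ for $\mathcal L_B$.

**Theorem 3.1.** *Let (A1)–(A3) hold. There is a convex function $\Phi$ on $\mathbb R^n$, whose gradient is Lipschitz and takes values in $K$, with the following properties.*

*(i) The open set $D:=\{Y>0\}$ is bounded, $X(D)=\operatorname{int}K$, $\Phi\in C^\infty(D)$, and*

$$\rho\Phi-\tfrac12\Delta\Phi\le G(z,\nabla\Phi)\ \text{ a.e. in }\mathbb R^n,\quad\text{with equality in }D.\tag{3.5}$$

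*(ii) There are $a,\delta>0$ such that, in $D$,*

$$|\nabla R|^2\le\beta+aR,\tag{3.6}$$

$$M\ge\delta R\,I.\tag{3.7}$$

*Proof.* The proof has four steps. Unless indicated, constants do not depend on the small parameter $\varepsilon$.

**Step 1: a problem with a barrier.** Choose a smooth, convex, increasing function $\pi_\varepsilon$ on $\mathbb R$ which is affine on $[0,\infty)$ and satisfies
$$\pi_\varepsilon(s)=-\varepsilon\log(-s)\quad\text{for }s\le-e^{-1/\varepsilon^2}.$$
Put $B_\varepsilon=\pi_\varepsilon\circ g$. This function is convex, and its Hessian is bounded by some $C_\varepsilon$. It tends to zero in $C^\infty_{loc}(\operatorname{int}K)$. Moreover $B_\varepsilon\ge g^+-C\varepsilon\ge c|x|^2-C$.

Define
$$V_\varepsilon(x_0)=\inf_{(u,\sigma)\in\mathcal U}\Big\{J+\mathbb E\int_0^\infty e^{-\rho t}B_\varepsilon(x)dt\Big\},\qquad U_\varepsilon=V_\varepsilon+\tfrac12|\cdot|^2 .$$

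By (2.1), $L_S+c|x|^2$ is uniformly convex, hence bounded below. Lemma 2.1 therefore shows that $V_\varepsilon(x)+\frac12\langle Sx,x\rangle$ is convex and at least $-C$. For a fixed control, the cost has Hessian at most $C_\varepsilon I$ in $x_0$, so $V_\varepsilon$ is semiconcave. Using also the zero control, we get

$$cI\le\nabla^2U_\varepsilon\le C_\varepsilon I,\qquad U_\varepsilon\ge c|x|^2-C,\qquad U_\varepsilon\le C+B_\varepsilon/\rho\ \text{ on }K.\tag{3.8}$$

At each point where $\nabla V_\varepsilon$ is differentiable, the Bellman equation holds:
$$\rho V_\varepsilon=\inf_{u,\sigma}\Big\{L+B_\varepsilon+\tfrac12|\sigma-I|^2+\langle\nabla V_\varepsilon,u\rangle+\tfrac12\langle\nabla^2V_\varepsilon\,\sigma,\sigma\rangle\Big\}.$$

This is the usual consequence of the dynamic programming principle [28, Sections 3.3 and 4.3]. We recall why unbounded controls cause no difficulty. Let $\varphi^\pm$ be the second order Taylor polynomial of $V_\varepsilon$ at such a point $x_0$, plus $\pm\eta|x-x_0|^2$. Constant controls and $\varphi^+$ give "$\le$". Suppose that the inequality is strict. For small $\eta$, the matrix $I+\nabla^2\varphi^-$ is positive definite, so the infimum formed with $\varphi^-$ is finite and continuous in $x$. Thus $\varphi^-$ satisfies the strict inequality on a small closed ball, where $V_\varepsilon>\varphi^-$ except at $x_0$. Apply Itô's formula to $\varphi^-$ up to the smaller of $1$ and the exit time. The resulting gap is uniform in the control, which contradicts the dynamic programming principle.

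Computing the infimum, we find
$$\rho V_\varepsilon+H(x,-\nabla V_\varepsilon)=B_\varepsilon+\tfrac n2-\tfrac12\operatorname{tr}(\nabla^2U_\varepsilon)^{-1}\quad\text{a.e.}$$
Let $\Phi_\varepsilon$ be the convex conjugate of $U_\varepsilon$. The substitution $z=\nabla U_\varepsilon(x)$ is bi-Lipschitz, and it turns this equation into (3.2) for $\Phi_\varepsilon$, with $B=B_\varepsilon$. By elliptic regularity, $\Phi_\varepsilon\in C^\infty(\mathbb R^n)$. From (3.8),

$$0\le\nabla^2\Phi_\varepsilon\le CI,\qquad\langle z,x\rangle-C-B_\varepsilon(x)/\rho\le\Phi_\varepsilon(z)\le C(1+|z|^2)\quad\text{for }x\in K.\tag{3.9}$$

**Step 2: proof of (i).** By (3.9), along a sequence $\varepsilon\to0$ the functions $\Phi_\varepsilon$ converge in $C^1_{loc}$ to a convex function $\Phi$ with $\nabla^2\Phi\le CI$.

On any fixed ball, (3.2) and (3.9) give $B_\varepsilon(\nabla\Phi_\varepsilon)\le C$, whereas $\pi_\varepsilon(-e^{-1/\varepsilon^2})=1/\varepsilon$. Hence

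$$-g(\nabla\Phi_\varepsilon)>e^{-1/\varepsilon^2}\quad\text{on any fixed ball, for small }\varepsilon.\tag{3.10}$$

In particular $\nabla\Phi\in K$. The inequality in (3.5) follows from $B_\varepsilon\ge-C\varepsilon$.

On a compact subset of $D$, the gradients $\nabla\Phi_\varepsilon$ stay in a compact subset of $\operatorname{int}K$. Interior estimates then give convergence in $C^\infty_{loc}(D)$, and equality in (3.5).

In $D$ we have $c|z|^2-C\le G(z,X)\le\rho\Phi\le C(1+|z|)$, so $D$ is bounded. Finally, (3.9) gives $\Phi(z)\ge\max_{x\in K}\langle z,x\rangle-C$. For $x\in\operatorname{int}K$, the function $\Phi(z)-\langle z,x\rangle$ therefore attains its minimum, and so $x\in X(D)$.

**Step 3: proof of (3.6).** Let $x_*$ be the minimum point of $g$. By (3.9), $\Phi_\varepsilon(z)-\langle x_*,z\rangle\ge c|z|-C$. Fix $m$ so large that
$$\zeta:=m-\Phi_\varepsilon(z)+\langle x_*,z\rangle\ge1\quad\text{on }D$$
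for all small $\varepsilon$. The sets $O=\{\zeta>0\}$ lie in a fixed ball.

In this step we work on $O$, and all quantities refer to $\Phi_\varepsilon$ and $B=B_\varepsilon$. The functions $\zeta,X,M,R,\mathsf u,\beta$ are bounded uniformly in $\varepsilon$. By (3.10),

$$\nabla B(X)=\frac\varepsilon YN,\qquad\nabla^2B(X)=\frac\varepsilon YA+\frac\varepsilon{Y^2}NN^\top .\tag{3.11}$$

Put $Q=|\nabla R|^2$ and $P=Q-\beta$.

*We first estimate $\mathcal L_B\beta$.* For a fixed smooth function $\phi(z,x)$, the chain rule and (3.3) give
$$\mathcal L_B[\phi(z,X)]=-\frac\varepsilon Y\langle\phi_z,N\rangle+O(1).$$
Hence $\mathcal L_BA=O(1)$, and
$$\mathcal L_B\langle N,\mathsf u\rangle=\frac\varepsilon Y\langle G_{zz}N,N\rangle+O(1)\ge-C .$$
Since $\nabla A$ is bounded, the product rule and (3.4) give
$$\tfrac12\mathcal L_B\operatorname{tr}(AM^2)\ge\tfrac12\sum_j\operatorname{tr}\big(A(\partial_jM)^2\big)-C|\nabla M|-C+\operatorname{tr}\big(AM^2\,\nabla^2B(X)\,M\big).$$
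Because $A\ge cI$, the first three terms on the right add up to at least $-C$. By (3.1) and (3.11), the last term equals
$$\frac\varepsilon Y\operatorname{tr}(AM^2A\,M)+\frac{4\varepsilon}Y\langle AM\nabla R,\nabla R\rangle .$$
The trace is nonnegative, since $AM^2A$ and $M$ are positive semidefinite. We conclude that

$$-\mathcal L_B\beta\ge-C-C\varepsilon Q/Y.\tag{3.12}$$

*We next estimate $\mathcal L_BQ$.* Direct differentiation gives
$$\mathcal L_BQ=|\nabla^2R|^2+2\langle\nabla R,\nabla\mathcal L_BR\rangle-2\sum_{i,j}\partial_ib_j\,\partial_iR\,\partial_jR .$$
By (3.3), $\mathcal L_BR=-P/(2R)$. The middle term is therefore $-\langle\nabla R,\nabla P\rangle/R+PQ/Y$. The last term, with its sign, is
$$O(Q)+\frac{2\varepsilon}Y\langle AM\nabla R,\nabla R\rangle+\frac{2\varepsilon}{Y^2}\langle N,\nabla R\rangle\langle MN,\nabla R\rangle .$$
By (3.1), $\langle N,\nabla R\rangle=-\langle MN,N\rangle/(2R)\le0$ and $\langle MN,\nabla R\rangle=-2RQ\le0$. Their product is nonnegative.

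Set $\widetilde{\mathcal L}=\mathcal L_B+R^{-1}\langle\nabla R,\nabla\rangle$. Combining these facts with (3.12), we find a constant $C_1$ such that

$$\widetilde{\mathcal L}P\ge\frac QY(P-C_1\varepsilon)-C(1+Q).\tag{3.13}$$

*We now apply the maximum principle.* Let $a\ge1$ and $\chi=a\zeta^{-2}$. The constants below do not depend on $a$.

We have $\nabla\chi=2a\zeta^{-3}(X-x_*)$, and $\langle N,X-x_*\rangle\ge0$ by the convexity of $g$. Thus the unbounded part $-\varepsilon N/Y$ of $b$ makes a nonpositive contribution to $\mathcal L_B\chi$. It follows that $\mathcal L_B\chi\le Ca\zeta^{-4}$. Moreover,
$$\widetilde{\mathcal L}(\chi R)=-\frac{\chi P}{2R}+\frac QY\chi R+R\,\mathcal L_B\chi+2\langle\nabla\chi,\nabla R\rangle .$$
Subtracting this from (3.13) gives

$$\widetilde{\mathcal L}(P-\chi R)\ge\frac QY(P-\chi R-C_1\varepsilon)+\frac{\chi P}{2R}-Ca\zeta^{-4}-Ca\zeta^{-3}\sqrt Q-C(1+Q).\tag{3.14}$$

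For fixed $\varepsilon$, the function $R$ is positive on $\overline O$. So $P-\chi R$ tends to $-\infty$ at $\partial O$ and attains its maximum in $O$.

Suppose that this maximum exceeds $C_1\varepsilon$. At the maximum point put $\theta=P/R$. Then $\theta>\chi=a\zeta^{-2}\ge c$, and $1+Q=1+P+\beta\le C\theta$. The left side of (3.14) is nonpositive there, and the first term on the right is nonnegative. Dividing by $\chi\theta$, we obtain
$$\tfrac12\le C\big(\zeta^{-2}\theta^{-1}+\zeta^{-1}\theta^{-1/2}+\chi^{-1}\big)\le Ca^{-1/2}.$$
This fails if $a$ is large enough, independently of $\varepsilon$. For such $a$ we have $P\le aR+C_1\varepsilon$ on $D$. Letting $\varepsilon\to0$ proves (3.6).

**Step 4: proof of (3.7).** We return to the limit $\Phi$. By (3.3) and (3.6), $\mathcal LR\ge-a/2$ in $D$.

Let $e$ be a unit vector and $w=\langle Me,e\rangle\ge0$. Since $|Me|^2\le Cw$, (3.4) and (2.3) give
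$$\mathcal Lw\le-c+C\sqrt w+Cw\le-c_2+C_2w,$$
with $c_2,C_2>0$ independent of $e$. Choose $\delta>0$ with $\delta(C_2\sup R+a/2)<c_2$.

The function $R$ is continuous and vanishes on $\partial D$. If $w-\delta R$ took a negative value, it would therefore have a negative minimum inside $D$. At that point
$$0\le\mathcal L(w-\delta R)\le-c_2+C_2\delta R+\delta a/2<0,$$
which is impossible. □

## 4. Regularity of the free boundary

From now on $\Phi$ and $D$ are as in Theorem 3.1. We write $\nu$ for the outer unit normal of $K$.

**Theorem 4.1.** *Let (A1)–(A3) hold.*

*(i) $D$ is a domain with $C^\infty$ boundary, and $\Phi,R\in C^\infty(\overline D)$. On $\partial D$,*

$$MN=0,\qquad\kappa:=-\langle N,\nabla R\rangle>0,\qquad\beta=|\nabla R|^2>0.\tag{4.1}$$

*(ii) The map $X:\overline D\to K$ is a homeomorphism. Its inverse $Z$ belongs to $C^{0,1/2}(K)\cap C^\infty(\operatorname{int}K)$. For some $r_1>0$, the map $(y,r)\mapsto Z(y-r^2\nu(y))$ is smooth on $\partial K\times[0,r_1)$.*

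*Proof.* **Step 1: $D$ is a Lipschitz domain.** By (3.7), $X$ is a local diffeomorphism on $D$. Its fibers are convex, because $\Phi$ is convex. Hence $X$ is a diffeomorphism from $D$ onto $\operatorname{int}K$, and $D$ is connected.

By (3.6), $\nabla R$ is bounded in $D$. Since $R$ is continuous and vanishes outside $D$, it is Lipschitz on $\mathbb R^n$.

Fix $R_0>0$ with $R_0^2<-\min g$. On $\{R\le R_0\}$ we have $|N|\ge c$. So (3.1) and (3.7) give

$$-\langle N,\nabla R\rangle=\frac{\langle MN,N\rangle}{2R}\ge c\quad\text{on }\{0<R\le R_0\}.\tag{4.2}$$

Let $z_0\in\partial D$. Since $N$ is continuous and $\nabla R$ is bounded, there are a ball around $z_0$ and an open cone around $-N(z_0)$ with the following property: $\partial_eR\ge c$ at the points of $D$ in this ball, for all unit vectors $e$ in this cone. Consequently $D$ is a Lipschitz epigraph near $z_0$. With $d=\operatorname{dist}(\cdot,\partial D)$, we also obtain

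$$cd\le R\le Cd\quad\text{in }D.\tag{4.3}$$

**Step 2: interior bounds.** We use the classes $\mathcal S^s$ on $D$. By (3.1) and (3.3),

$$\Delta Y=f:=2\beta+2\langle G_x(z,X),MN\rangle\quad\text{in }D.\tag{4.4}$$

Here $f$ is a smooth function of $(z,X,M)$. So $M\in\mathcal S^s$ implies $f\in\mathcal S^s$.

Fix $z\in D$ and put $r=d(z)$. The function
$$y\mapsto r^{-2}\big(\Phi(z+ry)-\Phi(z)-r\langle X(z),y\rangle\big)$$
is bounded in $C^{1,1}$ on the unit ball. By (3.5), it solves a semilinear Poisson equation whose nonlinearity is smooth, uniformly in $z$. Interior estimates give $M\in\mathcal S^0$, and so $f\in\mathcal S^0$.

By (4.3), $r^{-2}Y(z+ry)$ is bounded for $|y|\le1/2$. Its Laplacian is bounded there together with all its derivatives. Hence $\nabla^2Y\in\mathcal S^0$.

**Step 3: a gain of one derivative.** We claim that

$$M,\nabla^2Y\in\mathcal S^s\ \Longrightarrow\ \begin{cases}M\in\mathcal S^{s+1}&\text{if $s$ is not an integer},\\ M\in\mathcal S^\alpha\text{ for all }\alpha\in(0,1)&\text{if }s=0.\end{cases}\tag{4.5}$$

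Differentiating (3.1) and using the symmetry of $\nabla^3\Phi$, we obtain

$$\partial_NM=-\nabla^2Y-MAM,\qquad\partial_N:=\langle N,\nabla\rangle .\tag{4.6}$$

Under the hypothesis of (4.5), the right side belongs to $\mathcal S^s$, and so does $\nabla N=AM$. Differentiate (4.6) $j$ times. The commutator terms are products of $\nabla^{i-1}(\nabla N)$ and $\nabla^{j+1-i}M$, with $1\le i\le j$. So (2.4) and (4.3) give
$$|\partial_N\nabla^jM|\le C_j(1+R^{s-2-j}).$$

Start at a point $z\in D$ with $R(z)<R_0$ and follow the flow of $-N$. By (4.2), $R$ increases at a rate at least $c$, until the flow reaches the compact set $\{R\ge R_0\}\subset D$. Therefore
$$|\nabla^jM(z)|\le C_j+C_j\int_{R(z)}^{R_0}r^{s-2-j}dr .$$
This is $O(1+d^{s-1-j})$, except for a logarithm when $j=s-1$. Now note that, in the differentiated form of (4.6), membership of $M$ and $\nabla^2Y$ in $\mathcal S^s$ actually bounds every term by $C_j(1+R^{s-j})$, which is stronger than the bound just used. The same integration then yields
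$$|\nabla^jM(z)|\le C_j+C_j\int_{R(z)}^{R_0}r^{s-j}dr .$$
The right side is $O(1+d^{s+1-j})$ unless $j=s+1$, in which case it is $O(1+|\log d|)$. This proves (4.5).

By Step 2, it follows that $M\in\mathcal S^\alpha$ for every $\alpha\in(0,1)$.

**Step 4: the obstacle problem.** Since $|\nabla Y|\le CR$, we have $Y\in C^1(\mathbb R^n)$. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Test (4.4) with $\varphi\,\vartheta(R/\eta)$, where $\varphi\in C_c^\infty(\mathbb R^n)$. The term containing $\vartheta'$ is at most a constant times the measure of $\{0<R<2\eta\}$, which tends to zero with $\eta$. Hence
$$\Delta Y=f\mathbf 1_D\quad\text{in }\mathbb R^n.$$
In particular $Y\in H^2(\mathbb R^n)$, and each $\partial_iY\in H^1_0(D)$ solves

$$\Delta\partial_iY=\partial_if\ \text{ in }D,\qquad\partial_iY=0\ \text{ on }\partial D.\tag{4.7}$$

Near $\partial D$, (3.6) and (4.2) give $f\ge2|\nabla R|^2-CR\ge c$. Also $f$ is Hölder continuous on $\overline D$, by Step 3 and Lemma 2.4. Here and below we extend $f$ across $\partial D$ with the same Hölder regularity.

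By Step 1, Lemma 2.2(i) applies at every boundary point. So $\partial D\in C^{1,\alpha}$ for some $\alpha\in(0,1)$, which we now fix. Then (4.7) and [14, Theorem 8.34] give $Y\in C^{2,\alpha}(\overline D)$. Lemma 2.4(iii) gives $\nabla^2Y\in\mathcal S^\alpha$, and (4.5) gives $M\in\mathcal S^{1+\alpha}$.

Suppose that $M\in\mathcal S^{k+\alpha}$ for some $k\ge1$. Then $f\in\mathcal S^{k+\alpha}\subset C^{k,\alpha}(\overline D)$, and $\partial D\in C^{k+1,\alpha}$ by Lemma 2.2(ii). Schauder theory for (4.7) [14, Theorem 6.19] gives $Y\in C^{k+2,\alpha}(\overline D)$. Lemma 2.4(iii) and (4.5) then give $M\in\mathcal S^{k+1+\alpha}$.

By induction, $\partial D$ is smooth and $\Phi\in C^\infty(\overline D)$. Since $Y$ and $\nabla Y$ vanish on $\partial D$, the quotient $Y/d^2$ is smooth up to $\partial D$. It is positive by (4.3). Hence $R\in C^\infty(\overline D)$. The relations (4.1) follow from (3.1), (4.2) and (3.3).

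**Step 5: proof of (ii).** On $\operatorname{int}K$, (3.7) gives
$$|\nabla Z|\le C(-g)^{-1/2}\le C\operatorname{dist}(\cdot,\partial K)^{-1/2}.$$
So $Z$ extends to an element of $C^{0,1/2}(K)$. By continuity, it is the inverse of $X|_{\overline D}$.

For $z\in\overline D$ near $\partial D$, write $X(z)=y-r^2\nu(y)$ with $y\in\partial K$ and $r\ge0$. The map $z\mapsto(y,r)$ is smooth, because $r$ is the product of $R$ and a smooth positive function. At $z_0\in\partial D$ its differential is
$$e\mapsto\big(Me,\ c\langle\nabla R,e\rangle\big)$$
for some $c>0$; note that $Me$ is tangent to $\partial K$ by (4.1).

Suppose that a unit vector $e$ lies in the kernel, and put $w=\langle Me,e\rangle$. Then $w(z_0)=0$. Since $\nabla^2Y=2\nabla R\,\nabla R^\top$ on $\partial D$, (4.6) gives $\partial_Nw(z_0)=0$. This contradicts $w\ge\delta R$ and $\kappa>0$. The differential is therefore invertible, and the inverse function theorem completes the proof. □

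## 5. The multiplier and the junction conditions

Fix $x_0\in K$. By (4.1), the field $-N$ points strictly into $D$. Let $(z,\mu)$ be the solution, given by Lemma 2.3, of

$$dz=G_x(z,X(z))\,dt+dW-N(z)\,d\mu,\qquad z(0)=Z(x_0).\tag{5.1}$$

**Theorem 5.1.** *Let (A1)–(A3) hold.*

*(i) The unique optimal triple of (1.4) is $(\bar x,\bar u,\bar\sigma)=(X(z),\mathsf u(z),M(z))$. Its only multiplier is $(1,\bar x-z,\bar\sigma-I,\mu)$.*

*(ii) $V\in C^{1,1/2}(K)\cap C^\infty(\operatorname{int}K)$. There is a smooth function $\gamma>0$ on $\partial K$ such that, uniformly in $y\in\partial K$,*

$$V(y-s\nu(y))=V(y)-s\langle\nabla V(y),\nu(y)\rangle+\gamma(y)s^{3/2}+O(s^2)\quad\text{as }s\to0^+.\tag{5.2}$$

The behavior of this trajectory at the boundary is our main result.

**Theorem 5.2.** *Let (A1)–(A3) hold, and let $\mathcal Z$ be the contact set of $\bar x$.*

*(i) Almost surely, $\mathcal Z$ is closed and unbounded, has Lebesgue measure zero and has no isolated points. Its intersection with any open interval is either empty or of Hausdorff dimension $1/2$.*

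*(ii) The process $\sqrt{-g(\bar x)}$ is a continuous semimartingale. If $\Lambda$ is its local time at zero, then*
$$d\mu=\frac{d\Lambda}{2\kappa(z)}.$$
*Almost surely, $d\mu$ has no atoms, is singular with respect to Lebesgue measure, and has support $\mathcal Z$.*

*(iii) Let $\tau$ be a finite stopping time with $\tau\in\mathcal Z$ a.s. As $\eta\to0^+$, the processes*
$$t\mapsto\frac{-g(\bar x(\tau+\eta t))}{\eta\,\beta(z(\tau))}$$
*converge in law, for the topology of locally uniform convergence, to the square of a standard one-dimensional Brownian motion.*

*Proof of Theorem 5.1.* (i) Since $MN=0$ on $\partial D$, Itô's formula and (3.3) give
$$d\bar x=\bar u\,dt+\bar\sigma\,dW.$$
The controls are bounded and $\bar x$ stays in $K$, so the triple is admissible. By (2.3) and (5.1), the processes $p=\bar x-z$ and $q=\bar\sigma-I$ satisfy (1.5) with $\lambda_0=1$.

Let $(\bar x+\tilde x,\bar u+\tilde u,\bar\sigma+\tilde\sigma)$ be another admissible triple. The processes $p$, $q$ and $\tilde x$ are bounded. Itô's formula for $e^{-\rho t}\langle p,\tilde x\rangle$ gives
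$$\mathbb E\int_0^\infty e^{-\rho t}\big(\langle L_x,\tilde x\rangle+\langle L_u,\tilde u\rangle+\langle\bar\sigma-I,\tilde\sigma\rangle\big)dt=-\mathbb E\int_0^\infty e^{-\rho t}\langle\nabla g(\bar x),\tilde x\rangle\,d\mu ,$$
where $L_x$ and $L_u$ are evaluated at $(\bar x,\bar u)$. The left side is the first variation of $J$. The right side is nonnegative, because $K$ is convex and $d\mu$ is carried by $\mathcal Z$. Optimality now follows from Lemma 2.1.

If the other triple is also optimal, the second order Taylor remainder in (2.2) vanishes. Then $\tilde\sigma=0$, and $|\tilde u|\le C|\tilde x|$ by (2.1). Gronwall's lemma gives $\tilde x=0$ and $\tilde u=0$.

For a given $\lambda_0$, the second line of (1.5) determines $p$ and $q$. The first line then determines $\mu$, since $\nabla g\ne0$ on $\partial K$. The choice $\lambda_0=0$ forces $\mu=0$, which is excluded.

(ii) Put $\psi=\langle z,X\rangle-\Phi-\frac12|X|^2$ on $\overline D$. Then $\nabla\psi=M(z-X)$, so $\partial_N\psi=0$ on $\partial D$. By (3.3),
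$$\mathcal L\psi=\langle z-X,\mathsf u\rangle+\tfrac12\operatorname{tr}M-\tfrac12|M|^2.$$
Together with (3.5), this gives
$$\mathcal L\psi+L(X,\mathsf u)+\tfrac12|M-I|^2=-H(X,X-z)+\tfrac n2-\tfrac12\operatorname{tr}M=\rho\psi .$$
Itô's formula now yields $V(x_0)=\psi(Z(x_0))=\Phi^*(x_0)-\frac12|x_0|^2$, where $\Phi^*$ is the convex conjugate of $\Phi$. Hence $\nabla V(x)=Z(x)-x$, and the regularity of $V$ follows from Theorem 4.1(ii).

By the same theorem, $\frac d{ds}\Phi^*(y-s\nu)=-\langle Z(y-s\nu),\nu\rangle$ is a smooth function of $(y,\sqrt s)$. Write it as $a_0(y)+a_1(y)\sqrt s+O(s)$. The matrix $M=M(Z(y-s\nu))$ is also smooth in $(y,\sqrt s)$, and $M\nu=0$ at $s=0$. Differentiating in $s$, we obtain
$$\frac{a_1(y)}{2\sqrt s}+O(1)=\langle M^{-1}\nu,\nu\rangle\ge\frac1{\langle M\nu,\nu\rangle}\ge\frac c{\sqrt s}.$$
Thus $a_1>0$, and (5.2) holds with $\gamma=\frac23a_1$. □

*Proof of Theorem 5.2.* Put $R_t=R(z(t))=\sqrt{-g(\bar x(t))}$. Since $R\in C^\infty(\overline D)$,

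$$dR_t=\mathcal LR(z)\,dt+\langle\nabla R(z),dW\rangle+d\ell,\qquad d\ell:=\kappa(z)\,d\mu.\tag{5.3}$$

The drift is bounded, and $c\le|\nabla R|\le C$ on $\{R\le R_0\}$ by (4.2).

(i) and (ii). Fix $T>0$. Apply Girsanov's theorem on $[0,T]$ with the bounded kernel
$$\mathbf 1_{\{R\le R_0\}}\,\mathcal LR\ \nabla R/|\nabla R|^2.$$
Under the resulting equivalent measure, the drift in (5.3) vanishes while $R_t\le R_0$.

For a rational $t_0\ge0$, let $\tau_0$ be the first contact time in $[t_0,\infty)$, and let $\tau_1$ be the first later time at which $R_t=R_0$. On $[\tau_0,\tau_1]\cap[0,T]$, the Dambis–Dubins–Schwarz theorem and Skorokhod's lemma give
$$R_t=\mathsf b(\theta_t)-\min_{[0,\theta_t]}\mathsf b,\qquad\ell(t)-\ell(\tau_0)=-\min_{[0,\theta_t]}\mathsf b,\qquad\theta_t=\int_{\tau_0}^t|\nabla R(z)|^2ds .$$
Here $\mathsf b$ is a Brownian motion, possibly on an enlarged space, and the clock $\theta$ is bi-Lipschitz.

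The zero set of a reflected Brownian motion is almost surely perfect and Lebesgue null. It has dimension $1/2$ in each open interval that it meets, and it is the support of the local time [26, Chapters 2, 4 and 6]. These properties survive a bi-Lipschitz time change and an equivalent change of measure. The countably many intervals $[\tau_0,\tau_1)$ cover $\mathcal Z$, and $T$ is arbitrary. So the same properties hold for $\mathcal Z$ and $d\mu$.

The process $\mu$ is continuous by Lemma 2.3. Since $\mathcal Z$ is Lebesgue null, Tanaka's formula gives $\Lambda=2\int\mathbf 1_{\{R_t=0\}}dR_t=2\ell$.

Finally, by (5.1), $\mathcal Z$ meets $[j,j+1]$ whenever
$$|W(j+1)-W(j)|>\operatorname{diam}D+\sup_{\overline D}|G_x(\cdot,X)|.$$
Almost surely this happens for infinitely many integers $j$.

(iii) By (5.3), $\eta^{-1/2}R_{\tau+\eta t}$ is the image under the Skorokhod map of
$$\eta^{-1/2}\int_\tau^{\tau+\eta t}\big(\mathcal LR(z)\,ds+\langle\nabla R(z),dW\rangle\big).$$
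The difference between this process and
$$\eta^{-1/2}\langle\nabla R(z(\tau)),W(\tau+\eta t)-W(\tau)\rangle$$
tends to zero in probability, locally uniformly in $t$. This follows from Doob's inequality and the continuity of the bounded process $\nabla R(z)$.

By (4.1), the latter process divided by $\sqrt{\beta(z(\tau))}$ is a standard Brownian motion. The Skorokhod map is Lipschitz and positively homogeneous. Hence $R_{\tau+\eta t}/\sqrt{\eta\beta(z(\tau))}$ converges in law to a reflected Brownian motion. Taking squares finishes the proof. □

The next example shows that an arbitrarily small nominal noise destroys a boundary arc.

**Example 5.1.** Let $g(x)=\frac12(|x|^2-1)$, $L(x,u)=\frac12|u|^2-x_1$ and $x_0=(1,0,\dots,0)^\top$. Replace the diffusion cost by $\frac12|\sigma-\eta I|^2$.

For $\eta=0$ the running cost is at least $-1$ on $K$, so the constant trajectory is optimal. Its contact set is $[0,\infty)$, and the adjoint equation holds with $p=q=0$ and $d\mu=dt$.

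For every $\eta>0$, Remark 2.1 and Theorem 5.2 show that the contact set has dimension $1/2$ and that $d\mu$ is singular.

## 6. Smooth fit in singular stochastic control

Let $K$ be as in (A1), with $0\in\operatorname{int}K$, and let $s_K(e)=\max_{x\in K}\langle x,e\rangle$. Consider

$$\Psi(z_0)=\inf_\xi\ \mathbb E\int_{[0,\infty)}e^{-\rho t}\big[h(z_0+W(t)-\xi(t))\,dt+s_K(d\xi(t))\big].\tag{6.1}$$

The infimum is over adapted, right-continuous processes $\xi$ of locally bounded variation with $\xi(0-)=0$. When $n=2$ and $K$ is the unit disc, this is the problem of [29], up to normalization. That paper needs less smoothness of $h$ and allows faster growth.

**Theorem 6.1.** *Let $n\ge1$, let (A1) hold with $g(0)<0$, and let $h\in C^\infty(\mathbb R^n)$ satisfy $cI\le\nabla^2h\le CI$.*

*(i) $\Psi$ belongs to $C^{2,1}_{loc}(\mathbb R^n)$ but not to $C^3(\mathbb R^n)$. It is a classical solution of*

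$$\max\big\{\rho\Psi-\tfrac12\Delta\Psi-h,\ g(\nabla\Psi)\big\}=0.\tag{6.2}$$

*(ii) The set $D=\{g(\nabla\Psi)<0\}$ is a bounded domain with $C^\infty$ boundary. The field $-\nabla g(\nabla\Psi)$ points strictly inward on $\partial D$.*

*(iii) It is optimal to jump to $\overline D$ along this field at time zero, if $z_0\notin\overline D$, and afterwards to reflect the Brownian motion along it.*

*Proof.* Let $h^*$ be the convex conjugate of $h$, and put
$$L(x,u)=h^*(\rho x-u)+\langle x,u\rangle-\tfrac\rho2|x|^2-\tfrac n2 .$$
Then (A2) holds and $G(z,x)=h(z)$. With $S=(1-\eta)I$ and $w=\rho x-u$, we have
$$L_S=h^*(w)+\eta\big(\tfrac\rho2|x|^2-\langle x,w\rangle\big)-\tfrac n2,$$
which is convex for small $\eta>0$. So (A3) holds. Let $\Phi$ and $D$ be given by Theorems 3.1 and 4.1.

We first describe $\Phi$ outside $D$. The conjugate $\Phi^*$ has domain $K$ and is $C^1$ on $K$, with gradient $Z$. Its subdifferential at $x\in\partial K$ is therefore $Z(x)+[0,\infty)\nabla g(x)$. It follows that
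$$\Xi(y,s)=y+sN(y)$$
is a homeomorphism from $\partial D\times[0,\infty)$ onto $\mathbb R^n\setminus D$, and that $X(\Xi(y,s))=X(y)$.

Since $MN=0$ on $\partial D$, the differential of $\Xi$ is
$$(e,t)\mapsto(I+sAM)(e+tN).$$
It is invertible, because $N$ is transversal to $\partial D$ and $AM$ has nonnegative eigenvalues. Hence $\Phi$ is smooth on $\mathbb R^n\setminus D$ up to the boundary, and
$$\nabla^2\Phi(\Xi(y,s))=M(y)\big(I+sA(y)M(y)\big)^{-1}.$$
At $s=0$ this agrees with the limit of the Hessian from inside $D$. So $\Phi\in C^{2,1}_{loc}(\mathbb R^n)$, and $\Phi$ solves (6.2) by (3.5). It is not $C^3$, because the Hessian of $Y=-g(\nabla\Phi)$ jumps by $2\nabla R\,\nabla R^\top\ne0$ across $\partial D$.

It remains to show that $\Phi=\Psi$. Let $\xi$ have finite cost, and put $z=z_0+W-\xi$. Itô's formula, (6.2) and $\nabla\Phi\in K$ give
$$\Phi(z_0)\le e^{-\rho T}\mathbb E\,\Phi(z(T))+\mathbb E\int_{[0,T]}e^{-\rho t}\big[h(z)\,dt+s_K(d\xi)\big].$$
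Since the cost is finite, $\int_0^\infty e^{-\rho t}\mathbb E|z|^2dt<\infty$. The function $\Phi$ grows linearly, so the first term on the right tends to zero along a sequence $T\to\infty$. Thus $\Phi\le\Psi$.

For the policy in (iii), the state after the initial jump solves (5.1) with $G_x=0$, and $d\xi=N\,d\mu$. We have $\rho\Phi-\frac12\Delta\Phi=h$ on $\overline D$, and $\langle X,N\rangle=s_K(N)$ outside $D$. The inequality above is therefore an equality for this policy. So the policy is optimal and $\Phi=\Psi$. □
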